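# A short proof of the stagewise decomposition of stochastic Stackelberg games with independent types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit Vasal's backward-forward algorithm for finite stochastic games with one leader, several followers and private Markovian types. We assume that initial types are independent, that each type is driven by its own previous value and the public actions, and that the algorithm's fixed-point equations have a solution. From one Bayes step and one telescoping sum, we prove that the output is a Stackelberg perfect equilibrium as Vasal formally defines it: no player gains, at any history, from any unilateral deviation. The same argument covers the variants of the algorithm in which followers react to the leader period by period, and the discounted infinite horizon with bounded value functions. Vasal also asserts optimality of the leader when followers best respond to her entire strategy. We show by a two-period example that this stronger assertion is false.

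## I. Introduction

Stackelberg games are a standard model in security, where a defender announces a randomized plan and attackers respond to it [1]. When the interaction is repeated and the players hold private information, actions also act as signals. Beliefs then depend on earlier strategies, and it is no longer clear that the game can be solved one period at a time.

Authors in [2] and [3] obtained such a decomposition for perfect Bayesian equilibria, building on the common information approach of [4]. Vasal in [5] adapted it to a leader and several followers. His main result, [5, Theorem 1], says that the resulting strategy profile is a Stackelberg perfect equilibrium (SPE). His appendices develop a conditional independence claim, nine lemmas, and separate inductions for the followers and the leader.

The shortest earlier route we know is that of [3] and [6], for deviations against fixed opponents. It has three steps:

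1. Establish conditional independence of the players' private histories.
2. Show that a deviating player faces a Markov decision process.
3. Invoke the dynamic programming theorem for such processes.

In this paper, we compute the payoff of an arbitrary deviation directly. All we need is the deviator's posterior on the others' *current* types (Lemma 1). Her gain then telescopes into a sum of one-period gains, which the algorithm makes nonpositive. This replaces the first step by a one-line computation and removes the other two. Since no Markov property is needed, the others' behavior may depend on the deviator's whole history. One formula therefore serves the followers, the leader facing fixed followers, and the leader facing followers who react in each period.

Both ingredients are classical. Lemma 1 is a form of the independence of beliefs from one's own strategy (see [2], [3] and [7, Theorem 1]). The telescoping sum is the one behind the performance difference lemma [8]. Our contribution is to show that these two steps suffice. We prove both and use no outside result.

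The statement in [5] needs care in two places.

- **The leader's deviations.** The formal definition of SPE in [5] holds the followers' strategies fixed. We prove the theorem for that definition, at all histories and against all history-dependent deviations, whenever the recursion has a solution. The text of [5], and Part 2 of its proof, claim more: optimality when the followers best respond to the leader's whole strategy. We do not prove that claim, because it is false (Section VI-A). We prove the period-by-period version. The gap between these two kinds of commitment is well known under complete information [9]–[11].
- **The type dynamics.** The model in [5] lets each transition kernel depend on all the types, but the proof of its Claim 1 drops the dependence between leader and followers. We take each kernel to depend on the player's own type and on all actions, as in [2]. Without this restriction the theorem is false (Section VI-C).

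Sections II and III set up the game and the solution concept. Section IV gives the algorithm and the main theorem, and Section V treats the infinite horizon. Section VI contains the examples and Section VII concludes. The two theorems are proved in the Appendices.

### A. Notation

Capital letters denote random variables, subscripts denote time, and $x_{1:t}=(x_1,\dots,x_t)$. The superscript $l$ refers to the leader, $m$ to the followers together, and $-i$ to everyone except player $i$. The set of distributions on a finite set $\mathcal S$ is $\Delta(\mathcal S)$. We abbreviate products by $\pi^{-i}(y)=\prod_{j\ne i}\pi^j(y^j)$ and $\gamma^{-i}(a^{-i}|y)=\prod_{j\ne i}\gamma^j(a^j|y^j)$.

## II. Model

A leader and finitely many followers move simultaneously at times $t=1,\dots,T$. Player $i$ has a finite type set $\mathcal X^i$ and a finite action set $\mathcal A^i$. The types satisfy

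$$
P(x_1)=\prod_i\pi_1^i(x_1^i),\qquad P(x_{t+1}\mid x_{1:t},a_{1:t})=\prod_i Q^i(x^i_{t+1}\mid x^i_t,a_t). \tag{1}
$$

The kernels may depend on $t$, which we suppress.

At time $t$, player $i$ knows only her *history* $h=(a_{1:t-1},x^i_{1:t})$. A strategy $\sigma^i$ assigns a distribution $\sigma^i(\cdot|h)\in\Delta(\mathcal A^i)$ to each history. Her reward at time $t$ is $R^i_t(x_t,a_t)$, and the discount factor is $\delta\in(0,1]$.

## III. Preliminaries

### A. Common agent approach

Following [4], a *prescription* for player $j$ is a map $\gamma^j:\mathcal X^j\to\Delta(\mathcal A^j)$. A *belief* is a tuple $\pi=(\pi^j)_j$ with $\pi^j\in\Delta(\mathcal X^j)$. Given a belief $\pi$, a prescription profile $\gamma$ and an action profile $a$, put

$$
w^j(y^j)=\sum_{z\in\mathcal X^j}\pi^j(z)\,\gamma^j(a^j|z)\,Q^j(y^j|z,a). \tag{2}
$$

The Bayes update $F^j(\pi,\gamma,a)$ is $w^j$ normalized to total mass one. If $w^j=0$, it may be any distribution, fixed in advance. In both cases **$w^j$ is a scalar multiple of $F^j(\pi,\gamma,a)$**, and this is the only property of $F=(F^j)_j$ that we use.

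Let $\theta=(\theta_t)_t$ be a sequence of maps from beliefs to prescription profiles. It generates beliefs and strategies by the *forward recursion*

$$
\pi_{t+1}=F(\pi_t,\theta_t[\pi_t],a_t),\qquad \tilde\sigma^i(\cdot\mid a_{1:t-1},x^i_{1:t})=\theta^i_t[\pi_t](\cdot\mid x^i_t). \tag{3}
$$

We write $\pi_h$ for the belief that (3) computes from the actions in $h$.

To describe deviations, fix a player $i$, a strategy $\sigma^i$ and a time-$t$ history $h$. Fix also a *policy* $\psi$, meaning any map from histories of player $i$ to prescription profiles. Start with $H_t=h$, $\Pi_t=\pi_h$ and $X_t^{-i}\sim\pi_h^{-i}$. At each time $n\ge t$:

- the profile in force is $\Gamma_n=\psi[H_n]$;
- actions are drawn independently, with $A^i_n\sim\sigma^i(\cdot|H_n)$ and $A^j_n\sim\Gamma^j_n(\cdot|X^j_n)$ for $j\ne i$;
- types move by (1), and we set $H_{n+1}=(H_n,A_n,X^i_{n+1})$ and $\Pi_{n+1}=F(\Pi_n,\Gamma_n,A_n)$.

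Thus $\Pi_n$, $\Gamma_n$ and $X^i_n$ are functions of $H_n$. The payoff of player $i$ is

$$
J^i(h;\sigma^i,\psi)=\mathbb E\sum_{n=t}^T\delta^{n-t}R^i_n(X_n,A_n). \tag{4}
$$

**Lemma 1.** *For every $\sigma^i$, $\psi$ and $n\ge t$, almost surely*

$$
P(X_n^{-i}=y\mid H_n)=\Pi_n^{-i}(y)\quad\text{for all } y. \tag{5}
$$

*Proof.* For $n=t$ this holds by construction. Assume it for $n$. Let $g$ be a value of $H_n$, and let $x,\pi,\gamma$ be the corresponding values of $X^i_n,\Pi_n,\Gamma_n$. Summing over the others' types at time $n$ gives

$$
P\big(H_{n+1}=(g,a,x'),\,X^{-i}_{n+1}=y\big)=P(H_n=g)\,\sigma^i(a^i|g)\,Q^i(x'|x,a)\prod_{j\ne i}w^j(y^j).
$$

The right side equals $c\prod_{j\neq i}F^j(\pi,\gamma,a)(y^j)$ for some $c$ that does not depend on $y$. Summing over $y$ shows that $c=P(H_{n+1}=(g,a,x'))$, which gives (5) for $n+1$. ∎

### B. Stackelberg perfect equilibrium

We also write $\theta$ for the policy $h\mapsto\theta_t[\pi_h]$. Under this policy $\Pi_n=\pi_{H_n}$ and $\Gamma_n=\theta_n[\Pi_n]$, so the other players follow $\tilde\sigma^{-i}$. Hence $J^i(h;\sigma^i,\theta)$ is the reward-to-go of $\sigma^i$ against $\tilde\sigma^{-i}$ under the common belief at $h$. It is defined even when $h$ has probability zero. Lemma 1, started at time 1, shows that these beliefs are the true posteriors at every history of positive probability.

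**Definition 1.** The profile $\tilde\sigma$ is an *SPE* if, for every player $i$, history $h$ and strategy $\sigma^i$,

$$
J^i(h;\sigma^i,\theta)\le J^i(h;\tilde\sigma^i,\theta). \tag{6}
$$

This is [5, Definition 1] as written. Its condition on the leader is $\tilde\sigma^l\in BR^l(\tilde\sigma^m)$, and the objective defining $BR^l(\tilde\sigma^m)$ is evaluated with the followers playing $\tilde\sigma^m$. It is therefore the sequential rationality condition of a perfect Bayesian equilibrium.

A side clause in [5] mentions re-optimized follower strategies, but they do not enter that objective. They do enter Part 2 of the proof there, which asserts the following.

> **(C)** At every history, the leader's payoff under $\tilde\sigma$ is at least her payoff under $(\sigma^l,\hat\sigma^m)$, where $\sigma^l$ is arbitrary and $\hat\sigma^m$ is a best response of the followers to the whole of $\sigma^l$.

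We return to (C) in Section VI-A.

## IV. Algorithm for SPE computation

### A. Backward recursion

Set $V^i_{T+1}=0$. Given $V^i_{t+1}$, define for $x\in\mathcal X^i$ and $\alpha\in\Delta(\mathcal A^i)$

$$
U^i_t(\pi,x;\alpha,\gamma)=\sum_{y,a,x'}\pi^{-i}(y)\,\alpha(a^i)\,\gamma^{-i}(a^{-i}|y)\,Q^i(x'|x,a)\Big[R^i_t\big((x,y),a\big)+\delta V^i_{t+1}\big(F(\pi,\gamma,a),x'\big)\Big]. \tag{7}
$$

This is the value to type $x$ of the mixed action $\alpha$, when $\gamma$ governs the others' actions and the belief update.

For a leader prescription $\beta$, let $B_t(\pi,\beta)$ be the set of followers' stage equilibria. It consists of those $\gamma^m$ for which $\gamma^j(\cdot|x)$ maximizes $U^j_t(\pi,x;\,\cdot\,,(\beta,\gamma^m))$ for every follower $j$ and type $x$.

For $t=T,\dots,1$ and every $\pi$, the algorithm chooses $\tilde\gamma=\theta_t[\pi]$ and values $V_t^i$ such that

$$
V^i_t(\pi,x)=U^i_t\big(\pi,x;\tilde\gamma^i(\cdot|x),\tilde\gamma\big)\quad\text{for all } i,x, \tag{8}
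$$

$$
\tilde\gamma^m\in B_t(\pi,\tilde\gamma^l), \tag{9}
$$

$$
U^l_t\big(\pi,x;\beta(\cdot|x),\gamma\big)\le V^l_t(\pi,x)\quad\text{for all } x,\ \beta \text{ and } \gamma\in D_t(\pi,\beta). \tag{10}
$$

Here $D_t(\pi,\beta)$ is the set of profiles against which the leader tests an alternative prescription $\beta$. Three rules for it occur in [5].

- **(R0)** $D_t=\{\tilde\gamma\}$. The followers respond to $\tilde\gamma^l$. This is the finite-horizon algorithm as printed, to which [5, Theorem 1] refers.
- **(R1)** $D_t=\{(\tilde\gamma^l,\hat\gamma^m):\hat\gamma^m\in B_t(\pi,\beta)\}$. The followers respond to $\beta$. This rule appears in the infinite-horizon section and the appendices of [5].
- **(R2)** $D_t=\{(\beta,\hat\gamma^m):\hat\gamma^m\in B_t(\pi,\beta)\}$. The belief update also uses $\beta$. This rule appears in the single-follower version of [5].

In (R1) and (R2), a tie-breaking convention may restrict $\hat\gamma^m$ to selected elements of $B_t(\pi,\beta)$. Our proof uses no property of the sets $D_t$.

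A leader strategy $\sigma^l$ uses at time $n$ the prescription $\beta_n(\cdot|z)=\sigma^l(\cdot\mid A_{1:n-1},X^l_{1:n-1},z)$. We call $\psi$ a *stagewise response* to $\sigma^l$ from $h$ if, in the play of Section III-A,

$$
\Gamma_n\in D_n(\Pi_n,\beta_n)\quad\text{almost surely, for all } n\ge t. \tag{11}
$$

Under (R1) and (R2), this means that the leader announces a prescription in each period, and the followers react to it expecting play to return to $\theta$ afterwards. This is commitment in the feedback sense of [9]. The leader may deviate in every period and may use her entire history.

**Theorem 1.** *Assume (1). Let $(\theta,V)$ solve (8)–(10), and let $\tilde\sigma$ be given by (3).*

1. *For every follower $j$, history $h$ and strategy $\sigma^j$,*
$$J^j(h;\sigma^j,\theta)\le J^j(h;\tilde\sigma^j,\theta).$$
2. *For every leader history $h$, strategy $\sigma^l$ and stagewise response $\psi$ to $\sigma^l$ from $h$,*
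$$J^l(h;\sigma^l,\psi)\le J^l(h;\tilde\sigma^l,\theta).$$

*In particular, under (R0), the finite-horizon algorithm of [5], the profile $\tilde\sigma$ is an SPE.*

Both parts follow from a single identity, which expresses any payoff as $V^i_t$ plus a discounted sum of one-period gains. Appendix A gives the proof.

## V. Infinite horizon case

Let $T=\infty$ and $\delta<1$, and let the rewards and kernels be independent of time. With the time indices removed, (7)–(10) become one fixed-point system for $(\theta,V)$.

**Theorem 2.** *Assume (1). If $(\theta,V)$ solves this system and every $V^i$ is bounded, then parts 1 and 2 of Theorem 1 hold. Under (R0), $\tilde\sigma$ is an SPE.*

Appendix B gives the proof. The infinite-horizon theorem of [5] uses (R1) and is stated there without proof and without the boundedness condition. For that rule, the leader's optimality has to be understood as in part 2, as Section VI-B shows.

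## VI. Examples

These examples show where Theorem 1 cannot be extended. They are not used in its proof.

### A. Commitment to a whole strategy

Consider a twice-repeated prisoner's dilemma with one follower, singleton type sets, $\delta=1$, actions in $\{0,1\}$, and

$$
R^l=2a^m-a^l,\qquad R^m=2a^l-a^m.
$$

There is only one belief, so the continuation values in (7) are constants. The follower's only stage response to any $\beta$ is therefore action 0. Under each of (R0)–(R2), condition (10) then holds exactly when the leader also plays 0. So the algorithm has a unique output, and it gives the leader payoff 0.

Now let the leader commit to $a_1^l=0$ and $a^l_2=a^m_1$. The follower's total reward becomes $a^m_1-a^m_2$, so her unique best response is to play 1 and then 0. The leader earns $2-1=1>0$. **Hence (C) fails under all three rules, however ties are broken.**

No other algorithm could deliver (C) together with follower optimality in this game. At time 2 those two conditions force both players to choose 0 after every history. The follower then chooses 0 at time 1, so the leader earns at most 0, which is less than the commitment above gives her.

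The example also locates the gap in Part 2 of the proof in [5]. That induction treats a response to "$\sigma^l$ now and $\tilde\sigma^l$ afterwards" as a response to $\sigma^l$ itself. Here, at time 1, the first response is action 0 and the second is action 1.

### B. Security example

Take singleton type sets and the first payoff matrix of [5, Table I], with the leader's reward listed first.

| | A1 | A2 |
|---|---|---|
| **D1** | (2, 1) | (4, 0) |
| **D2** | (1, 0) | (3, 2) |

Continuation values are again constants, so the horizon does not affect the stage problem. Since D1 is strictly dominant, (R0) yields (D1, A1), and the leader earns 2 per period.

If the leader plays D1 with probability $p$, then A2 is a best response exactly when $p\le 2/3$. She earns $3+p$ against A2 and $1+p$ against A1. With ties broken in her favor, (R1) and (R2) yield $p=2/3$ and A2, worth $11/3$ per period.

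This output satisfies part 2 of Theorem 1. It violates (6), because D1 earns 4 against a follower held at A2. The leader's guarantee therefore holds for the response rule used in the recursion, and need not hold for another rule.

### C. Coupled types

Suppose a kernel may depend on another player's type. Let $T=3$ and $\delta=1$. The leader has one action, zero reward, and a constant type $b$ that is uniform on $\{0,1\}$. The follower's types at times 1, 2, 3 are $s,b,e$, where $s$ and $e$ are fixed symbols. She chooses $a^m_t\in\{0,1\}$ and receives in total

$$
-a_1^m-a_2^m+\mathbf 1\{a_3^m=b\}.
$$

The recursion has a solution whichever belief update is used. At time 3 the follower guesses a likeliest bit. Before that she plays 0, which is optimal because all continuation values lie in $[0,1]$.

Playing $0,0,x_2^m$ earns her 1. A strategy earns 1 only if, almost surely, it plays 0 twice and then guesses correctly. But a strategy of the form (3) that plays 0 twice makes a guess that is independent of $b$. Hence no output of the algorithm is a best response for the follower, and the restriction on the kernels in (1) cannot be dropped.

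## VII. Conclusion

In this paper, we derived the correctness of the backward-forward algorithm, for types obeying (1), from one posterior formula and one telescoping sum. Whenever the recursion has a solution, the followers' strategies are best responses at every history. The leader's strategy is optimal against the stagewise responses built into the recursion. Optimal commitment to a whole strategy is a different problem, which this recursion does not solve in general.

## Appendix A: Proof of Theorem 1

Fix any player $i$, time-$t$ history $h$, strategy $\sigma^i$ and policy $\psi$. In the play of Section III-A, put

$$
W_n=V^i_n(\Pi_n,X^i_n),\qquad G_n=U^i_n\big(\Pi_n,X^i_n;\sigma^i(\cdot|H_n),\Gamma_n\big)-W_n .
$$

By Lemma 1, the conditional law of $(X_n^{-i},A_n,X^i_{n+1})$ given $H_n$ is the product of the weights in (7), taken at $(\pi,x,\alpha,\gamma)=(\Pi_n,X^i_n,\sigma^i(\cdot|H_n),\Gamma_n)$. Since $\Pi_{n+1}=F(\Pi_n,\Gamma_n,A_n)$, it follows that

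$$
G_n=\mathbb E\big[R^i_n(X_n,A_n)+\delta W_{n+1}-W_n\,\big|\,H_n\big]. \tag{12}
$$

Multiply by $\delta^{n-t}$, take expectations and sum over $n=t,\dots,T$. The terms $W_n$ telescope and $W_{T+1}=0$, so

$$
J^i(h;\sigma^i,\psi)=V^i_t(\pi_h,x^i_t)+\sum_{n=t}^T\delta^{n-t}\,\mathbb E\,G_n. \tag{13}
$$

For $(\sigma^i,\psi)=(\tilde\sigma^i,\theta)$ we have $\Gamma_n=\theta_n[\Pi_n]$ and $\sigma^i(\cdot|H_n)=\Gamma^i_n(\cdot|X^i_n)$, so $G_n=0$ by (8). Thus $J^i(h;\tilde\sigma^i,\theta)=V^i_t(\pi_h,x^i_t)$. By (13), it remains to check that $G_n\le0$ for each deviation in the theorem.

**Part 1: Followers.** Let $i$ be a follower and $\psi=\theta$, so that $\Gamma_n=\theta_n[\Pi_n]$. By (8) and (9), $W_n=\max_\alpha U^i_n(\Pi_n,X^i_n;\alpha,\Gamma_n)$. Hence $G_n\le0$.

**Part 2: Leader.** Let $i=l$ and let $\psi$ be a stagewise response. Then $\sigma^l(\cdot|H_n)=\beta_n(\cdot|X^l_n)$ and $\Gamma_n\in D_n(\Pi_n,\beta_n)$. Hence $G_n\le 0$ by (10).

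Under (R0), the policy $\theta$ satisfies (11) for every $\sigma^l$. The two parts then give (6) for all players. ∎

## Appendix B: Proof of Theorem 2

Sum (12) as before, but only up to a finite time $N$. This leaves the extra term $\delta^{N+1-t}\,\mathbb E\,W_{N+1}$, which tends to 0 because $V^i$ is bounded and $\delta<1$. The rewards and the $G_n$ are bounded, so both series converge and (13) holds with $T=\infty$. The rest of Appendix A applies unchanged. ∎
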